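# Verifying Multiple Functions without Additional Workers: A Square-Root Law for Bilinear Forms and Short Proofs for Long Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master node wants $\ell$ evaluations of possibly distinct polynomials of degree at most $D$ over a field of size $q$, on data that must stay hidden from any $T$ workers. One round with $DT+1$ workers suffices. We ask how much more communication is needed to detect wrong answers, with information-theoretic soundness and no further workers. The general method of Kim, Kruglik and Kiah doubles the download and at least doubles the upload.

We give a scheme in which each worker receives $O(\sqrt\ell)$ additional inputs and returns $O(\sqrt\ell)$ additional outputs, with error probability $O(\ell/q)$. We prove a converse with the same leading constant for scalar-valued multilinear forms with long inputs over large fields, when the master does not use the coefficients of the forms. For bilinear forms, the converse allows arbitrary nonlinear encoders, workers and decoders. For higher degrees, it assumes that the arguments are encoded separately, apart from a short common key.

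Long outputs behave differently. For outputs of length $m$, we construct a nonlinear scheme whose additional upload does not depend on $\ell$. With the other parameters fixed, its additional download is $O(m^{3/4})$ symbols and its error probability is $O(\sqrt m/q)$. It applies to every polynomial, detects errors if one responder is honest, and identifies the cheaters if a majority is honest. All our schemes increase the workers' computation.

**Index Terms:** coded computing, verifiability, privacy, communication lower bounds.

## I. Introduction

When a computation is too large for one machine, a Master Node hands it to Worker Nodes. Some of them may be slow, may collude to learn the data, or may answer incorrectly. Lagrange Coded Computing (LCC) [2] handles all three problems for a batch of evaluations of one polynomial. Cross subspace alignment [3] and generalized LCC [4] lower its download by aligning the interference from several groups of inputs. Kim, Kruglik and Kiah [1] extended this approach to distinct polynomials. They also sought verification that needs neither interaction nor more responses.

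They gave two verification methods. Their Scheme 4A repeats the computation on data scaled by a secret key. It applies to every polynomial, but it doubles the download and at least doubles the upload. Their Scheme 4B builds Freivalds' check into the inputs. Its additional download is negligible, but it applies only to polynomials in square matrices. Neither method identifies the cheaters.

Similar costs appear elsewhere. The information-theoretic two-server schemes compared in [6], including one from [5], halve the download rate. In [6] the rate is restored under the discrete logarithm assumption. Other schemes have the Master Node run Freivalds' check [7], [8] or evaluate the function at extra points [9]. Recent work on verifiable homomorphic secret sharing treats general adversary structures [10] and the case where all servers are corrupt [11]. We know of no earlier converse for the overhead of verification with the minimum number of workers.

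We give three schemes for general polynomials and a converse.

- *Scheme A* reduces both overheads from order $\ell$ to order $\sqrt\ell$, where $\ell$ is the number of computations. It tolerates $T$ adversaries, as in [1].
- *Scheme B* has overheads of the same order for a fixed system. It needs only one honest responder, and it identifies the cheaters when a majority is honest.
- *Scheme C* has the guarantees of Scheme B, and over a large field its additional download is negligible for long outputs. Thus the main advantage of Scheme 4B does not require matrix structure.
- *The converse* shows that Scheme A is asymptotically optimal for scalar bilinear forms with long inputs, when the Master Node does not use their coefficients. The same holds for multilinear forms whose arguments are encoded separately.

Several ingredients are known. Testing a curve at a secret point is standard [12]–[14], as is letting participants vote on one another [15]. Square-root tradeoffs for verifying *one sum* appear in Merlin–Arthur communication [12], [16], and the lower bound there also repeats the verifier. We use the alignment of [1], [3], [4] to verify *all $\ell$ values* at that price, without a challenge round. Our converse must also handle checking workers whose shares are already as large as the data. It uses the Cauchy–Schwarz argument of [19] and the trace method. The forms in Scheme C are Lang's normic forms [18].

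Section II sets up the problem. Section III presents the schemes, Section IV proves the converse, and Section V gives numerical values.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$. The field $\mathbb F$ has $q$ elements. Logarithms and entropies are in base $q$, and random variables take finitely many values.

### A. Problem Formulation

Let $\mathbb U=\mathbb F^n$, $\mathbb V=\mathbb F^m$ and $D,T\ge1$. The Master Node holds $X=(X_1,\dots,X_\ell)$, with $X_j\in\mathbb U^s$. There are $d$ Worker Nodes. They know polynomial maps $\psi_1,\dots,\psi_\ell:\mathbb U^s\to\mathbb V$ of degree at most $D$, without constant terms. The Master Node wants $y_j=\psi_j(X_j)$ for all $j$.

The Master Node draws randomness $R$ and sends Worker Node $i$ a share $Y_i$, which is a function of $\omega=(X,R)$. The worker returns a response $M_i=M_i(Y_i,\psi)$. From $\omega$ and any
$$K=DT+1$$
responses, the Master Node outputs a tuple of results or the rejection symbol $\bot$.

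As in LCC, the encoder and decoder do not depend on the coefficients of $\psi$. Some such restriction is needed, since otherwise the Master Node could compute the results itself. We require the following.

- *$T$-security:* The distribution of any $T$ shares does not depend on $X$.
- *Correctness:* Honest responses always give the output $y=(y_1,\dots,y_\ell)$.
- *$\epsilon$-verifiability against $A$ adversaries:* For all $X$ and $\psi$, any $A$ workers cause an output outside $\{y,\bot\}$ with probability at most $\epsilon$. They are computationally unbounded, know $X$, $\psi$ and their own shares, and may choose the stragglers.

The *baseline* has no verification. The Master Node shares each $X_j$ by Shamir's scheme [20] of degree $T$. Worker Node $i$ receives $[X_j]_i$ and returns $\psi_j([X_j]_i)$. Interpolation from $K$ responses gives $y_j$. This is Scheme 3 of [1] with every computation treated separately, which is the choice there that needs the fewest workers.

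We measure two costs per worker, relative to the baseline.

1. *Upload overhead $a$:* A share has at most $s\ell+a$ elements of $\mathbb U$. We ignore a further $o(n)$ field symbols.
2. *Download overhead $b$:* A response has at most $\ell+b$ elements of $\mathbb V$.

Fractional values refer to the number of possible messages. Applying the method of Scheme 4A to the baseline gives $a\ge s\ell$ and $b=\ell$.

### B. Our Contributions

For multilinear functions and error probability about $q^{-e}$, Theorem 1 achieves $ab\approx e\ell$. Theorem 4 proves the reverse inequality for scalar outputs as $n\to\infty$. It covers every scheme in the above model when $D\le2$, and every separable scheme when $D\ge3$. Corollary 1 states the resulting law. Theorems 2 and 3 give the stronger verification guarantees, and Theorem 3 shows that the law fails for long outputs.

## III. Verification Schemes

Assume $q>\max\{d,\ell\}$. Fix distinct $\beta_1,\dots,\beta_\ell\in\mathbb F$ and an integer $k\in[\ell]$. Partition $[\ell]$ into $G=\lceil\ell/k\rceil$ groups of size at most $k$. Let $g(j)$ be the group containing $j$, and put
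$$Z_g(z)=\prod_{j:\,g(j)=g}(z-\beta_j),\qquad Z(z)=\prod_g Z_g(z).$$

**Example 1.** Suppose that the Master Node wants the matrices $y_j=A_jB_j^{\,j}$ for $j\in[4]$. It picks a secret point $v$. Let $c_1$ be the quadratic curve through $A_1,A_2,0$ at $\beta_1,\beta_2,v$. Let $c_2$ be the one through $A_3,A_4,0$ at $\beta_3,\beta_4,v$. The data and the two leading coefficients determine these curves. From shares of them, the workers compute shares of
$$\tau(z)=\sum_{j=1}^4\frac{A_j-c_{g(j)}(z)}{z-\beta_j}\,B_j^{\,j}.$$
This polynomial has two coefficients, and $\tau(v)=\sum_j y_j/(v-\beta_j)$. Errors in different results create different poles, so they cannot cancel identically. Two additional matrices in each direction therefore verify four results.

### A. Scheme A (Aligned Tags)

Choose $\sigma\le s$ so that every monomial of every $\psi_j$ contains a variable from the first $\sigma$ arguments. The choice $\sigma=s$ always works, and $\sigma=1$ works for multilinear functions. Write $\bar X_j$ for those arguments. Factoring one such variable out of each monomial gives
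$$\psi_j(X_j)=J_j(X_j)\bar X_j,$$
where $J_j$ is a matrix of polynomials of degree at most $D-1$.

The key is a uniformly random set of $e$ points of $\mathbb F\setminus\{\beta_1,\dots,\beta_\ell\}$. Let $f_g$ be the polynomial of least degree with $f_g(\beta_j)=\bar X_j$ for all $j$ in group $g$. There is a unique polynomial $w_g$ of degree less than $e$, with coefficients in $\mathbb U^\sigma$, such that
$$c_g=f_g+Z_gw_g$$
vanishes at every key point. Define
$$\tau(z)=\sum_{j=1}^{\ell}J_j(X_j)\,\frac{\bar X_j-c_{g(j)}(z)}{z-\beta_j}.\tag{1}$$
For any values of $(X,w)$, this is a polynomial in $z$ of degree at most $k+e-2$. Its coefficients are polynomials of degree at most $D$ in $(X,w)$, and these polynomials do not involve the key.

The Master Node shares $(X,w)$ by Shamir's scheme. Each worker evaluates the $\psi_j$ and the coefficients of $\tau$ on its shares. The Master Node interpolates the responses to obtain $\tilde y$ and $\tilde\tau$. It accepts if every key point $v$ satisfies
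$$\tilde\tau(v)=\sum_j\frac{\tilde y_j}{v-\beta_j}.\tag{2}$$

**Theorem 1 (Scheme A).** Let $1\le e\le q-\ell$. Scheme A is $T$-secure and correct with $K$ responses, and it has the following parameters.

- Upload overhead: $a=\sigma e\lceil\ell/k\rceil$.
- Download overhead: $b=k+e-1$.
- Error against $T$ adversaries: $\epsilon\le\big((\ell+b-1)/(q-\ell)\big)^e$.

*Proof.* *Security and costs.* Any $T$ Shamir shares are uniform and independent of the data and the key. The overheads count the coefficients of the $w_g$ and of $\tau$.

*Correctness.* Every evaluated polynomial has degree at most $D$, so $K$ responses recover its value. Substituting $c_g(v)=0$ in (1) gives (2).

*Verifiability.* The errors $\tilde y-y$ and $\tilde\tau-\tau$ are linear combinations of the adversaries' deviations from their honest responses. Hence they are independent of the key. If $\tilde y\ne y$, then
$$\sum_j\frac{\tilde y_j-y_j}{z-\beta_j}-\big(\tilde\tau(z)-\tau(z)\big)$$
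has a pole. Multiplying by $Z$ gives a nonzero polynomial of degree at most $\ell+b-1$. Acceptance requires all $e$ key points to be roots of it. ∎

The saving is in communication. Evaluating (1) directly takes up to $b$ products with each matrix $J_j$.

### B. Scheme B (Workers Check Each Other)

Start from the baseline. For each worker $i$ and group $g$, let $f_{i,g}$ be the polynomial of least degree with $f_{i,g}(\beta_j)=[X_j]_i$ for all $j$ in the group. Put
$$c_{i,g}=f_{i,g}+Z_gw_{i,g},$$
where the $w_{i,g}$ are independent uniform polynomials of degree less than $T$ with coefficients in $\mathbb U^s$.

Worker Node $i$ also receives its polynomials $w_{i,g}$. For each $i'\ne i$, Worker Node $i'$ receives an independent uniform point $v_{i,i'}\notin\{\beta_1,\dots,\beta_\ell\}$ and the values $c_{i,g}(v_{i,i'})$ for all $g$. Define
$$F_i(z)=\sum_j\frac{\psi_j(c_{i,g(j)}(z))}{z-\beta_j},\qquad \rho_i(z)=\sum_j\frac{\psi_j([X_j]_i)}{z-\beta_j}.$$
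The difference $\pi_i=F_i-\rho_i$ is a polynomial of degree less than
$$\Lambda=D(k+T-1).$$

Worker Node $i$ returns its baseline values and $\pi_i$. Each other worker $i'$ returns $F_i(v_{i,i'})$. Let $\tilde\rho_i$ and $\tilde\pi_i$ be formed from what worker $i$ actually sent. We say that $i$ *passes the test of $i'$* if the value reported by $i'$ equals $\tilde\rho_i(v_{i,i'})+\tilde\pi_i(v_{i,i'})$. A *cheater* is a worker that returns a wrong baseline value.

**Theorem 2 (Scheme B).** Put $\epsilon_0=(\ell+\Lambda)/(q-\ell)$. Scheme B is $T$-secure and correct with $K$ responses, and it has the following properties.

- Upload overhead: $a=s(T+d-1)\lceil\ell/k\rceil$.
- Download overhead: $b=\Lambda+d-1$.
- Detection: If at least one responder is honest, a wrong output has probability at most $\epsilon_0$.
- Identification: Suppose that at most $A$ responders are adversarial and at least $2A+1$ workers respond. Except with probability $d^2\epsilon_0$, the Master Node identifies every cheater and accuses no honest worker. If also at least $K+A$ workers respond, it then recovers $y$.

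*Proof.* *Security and costs.* Fix all the test points and a coalition of $T$ workers. For $i$ outside the coalition, it sees $c_{i,g}$ at no more than $T$ distinct points, and $Z_g$ is nonzero at each of them. The mask $w_{i,g}$ makes these values uniform and independent of the rest of its view. The rest consists of $T$ Shamir shares, independent masks, and functions of these. The costs follow by counting.

*A single test.* Two honest workers always pass each other's tests. Suppose that $i$ cheats and $i'$ is honest. The point $v_{i,i'}$ is independent of the curves and of the adversaries' view. The function $F_i-\tilde\rho_i-\tilde\pi_i$ has a pole, and its product with $Z$ is a polynomial of degree less than $\ell+\Lambda$. So $i$ passes with probability at most $\epsilon_0$.

*Detection.* The Master Node interpolates if all tests among the responders pass, and rejects otherwise. A wrong output requires the first cheater to pass the test of the first honest responder.

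*Identification.* Accuse each responder that fails more than $A$ tests. An honest worker can fail only the tests of adversaries. By a union bound, except with probability $d^2\epsilon_0$, every cheater fails the tests of all honest responders, of which there are at least $A+1$. Any $K$ unaccused workers then give $y$. ∎

**Remark 1.** The same identity gives a non-interactive fully linear proof, in the sense of [17], that a vector satisfies $\ell$ constraints, each of degree $D$ in $s$ linear forms. Take $T=1$ and $\rho=0$. The proof $(w,\pi)$ has $sG+Dk$ symbols, the verifier makes $sG+1$ linear queries, and the error is at most $(\ell+Dk)/(q-\ell)$. For fixed $s$ and $D$, both costs can be $O(\sqrt\ell)$. The square-root construction for general parallel constraints in [17] first combines them using a random challenge.

### C. Scheme C (Nonlinear Proofs for Long Outputs)

The proof $\pi_i$ in Scheme B is at least as long as one output. Its only purpose is to show that $F_i-\tilde\rho_i$ has no pole. A short linear hash known to the cheater cannot replace it, because errors can be placed in the kernel. We use a nonlinear map that preserves every pole.

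Put $\Delta=\lceil m^{1/4}\rceil$. Let $\mathcal N:\mathbb F^\Delta\to\mathbb F$ be the norm from the extension of degree $\Delta$, written in a fixed basis. It is a homogeneous polynomial of degree $\Delta$ whose only zero in $\mathbb F^\Delta$ is the origin. For $x=(x^{(0)},\dots,x^{(\Delta-1)})$, with each part of length $\Delta$, define
$$\Phi(z;x)=\sum_{r=0}^{\Delta-1}Z(z)^r\,\mathcal N(x^{(r)}).$$

**Lemma 1.** If $\xi\in\mathbb F(z)^{\Delta^2}$ has a pole at $\beta_j$, then so does $\Phi(z;\xi(z))$.

*Proof.* For a nonzero part $\xi^{(r)}$, let $o_r$ be the least order of its entries at $\beta_j$. Its leading coefficient is a nonzero vector in $\mathbb F^\Delta$. Hence the $r$-th summand has order exactly $r+\Delta o_r$. These orders are distinct modulo $\Delta$, so the sum has the least of them. Some $o_r$ is at most $-1$, so the least order is negative. ∎

We must also shorten the checking worker's report. Pad vectors $x\in\mathbb V$ with zeros to length $\Delta^4$, and cut them into blocks $x_t\in\mathbb F^{\Delta^2}$ for $t\in[\Delta^2]$. Arrange the blocks in $\Delta$ bundles of $\Delta$ blocks each. Fix distinct points $\gamma_t\in\mathbb F$.

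For each bundle, take the polynomial of degree less than $\Delta$ that passes through its blocks at their points $\gamma_t$. Let $x[t;u]$ be the value at $u$ of the polynomial for the bundle containing $t$. This is linear in $x$, and $x[t;\gamma_t]=x_t$. For fixed $u$, all the values $x[t;u]$ together take only $\Delta^3$ symbols.

Scheme C uses the shares and baseline responses of Scheme B. We describe the test of $i$ by $i'$, omitting these indices. In place of $\pi$, worker $i$ sends the polynomials
$$P_t(z)=\Phi(z;\pi(z)_t),\qquad \Theta(z,u)=\sum_t\frac{\Phi(z;\pi(z)[t;u])-P_t(z)}{u-\gamma_t}.$$
Their degrees are less than $\Delta(\ell+\Lambda)$ in $z$ and less than $\Delta^2$ in $u$. They do not depend on $i'$.

Worker $i'$ receives a second independent uniform point $u_0\notin\{\gamma_t\}$. In place of $F(v)$, it sends the values $F(v)[t;u_0]$. By linearity, the Master Node obtains $x[t;u_0]$ for $x=F(v)-\tilde\rho(v)$. The test is
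$$\sum_t\frac{\Phi(v;x[t;u_0])-\tilde P_t(v)}{u_0-\gamma_t}=\tilde\Theta(v,u_0).\tag{3}$$

**Theorem 3 (Scheme C).** Let $q>\Delta^2$. Scheme C is $T$-secure and correct with $K$ responses, and it has the following properties.

- Upload overhead: $a=s(T+d-1)\lceil\ell/k\rceil$.
- Additional download: at most $(2\ell+2\Lambda+d-1)\Delta^3$ field symbols.
- Detection and identification: as in Theorem 2, with
$$\epsilon_0=\frac{\Delta(2\ell+\Lambda)}{q-\ell}+\frac{2\Delta^2}{q-\Delta^2}.$$

In particular, $k=\ell$ gives $a=s(T+d-1)$, and $b=O(m^{-1/4})$ for fixed $\ell,D,T,d$.

*Proof.* *Security and costs.* The new points are independent of everything else, so security is unchanged. The $P_t$ and $\Theta$ have at most $2\Delta^3(\ell+\Lambda)$ coefficients in total. Each of the $d-1$ reports has $\Delta^3$ symbols.

*Correctness.* For honest workers $x=\pi(v)$, and (3) is the definition of $\Theta$.

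*A single test.* Suppose that $i$ cheats and $i'$ is honest. Some block $\xi_t$ of $\xi=F-\tilde\rho$ has a pole at some $\beta_j$. By Lemma 1, $\Phi(z;\xi_t(z))\ne\tilde P_t(z)$. Since $Z\xi$ is a polynomial of degree less than $\ell+\Lambda$, the function
$$Z^\Delta\big(\Phi(z;\xi_t)-\tilde P_t\big)=\Phi(z;Z\xi_t)-Z^\Delta\tilde P_t$$
is a nonzero polynomial of degree less than $\Delta(2\ell+\Lambda)$. The first term of $\epsilon_0$ bounds the probability that it vanishes at $v$.

Fix any other $v$, and regard the difference of the two sides of (3) as a rational function of $u_0$. Its residue at $\gamma_t$ is $\Phi(v;\xi_t(v))-\tilde P_t(v)\ne0$. Its numerator has degree less than $2\Delta^2$, which gives the second term of $\epsilon_0$. The rest follows as in Theorem 2. ∎

## IV. The Converse

In this section $m=1$, $s=D$, and the $\psi_j$ range over all $D$-linear forms on $(\mathbb F^n)^D$. Write $X_j=(X_{j,1},\dots,X_{j,D})$.

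Call a scheme *separable* if it meets two conditions.

- Its randomness consists of independent parts $\kappa,R_1,\dots,R_D$, where the key $\kappa$ takes $q^{o(n)}$ values.
- Each share has the form $Y_i=(Y_{i,1},\dots,Y_{i,D})$, where $Y_{i,p}$ is an arbitrary function of $\omega_p=(\kappa,R_p,X_{1,p},\dots,X_{\ell,p})$.

On multilinear forms, LCC, Scheme 4A and our three schemes are separable. For $D=1$ every scheme is separable.

**Theorem 4 (Converse).** Fix $q,D,T,\ell$, and real numbers $a>0$, $0\le b<\ell^2$ and $0<\epsilon<1$. Suppose that for infinitely many $n$ there is a $T$-secure, correct scheme for $D$-linear forms with $K=DT+1$ responses and overheads $(a,b)$, which is $\epsilon$-verifiable against one adversary. If $D\ge3$, suppose also that these schemes are separable. Then
$$a\,(\sqrt b+2)^2\ \ge\ \lambda\ell,\qquad \lambda=\Big(1-\frac1q\Big)\log\frac1\epsilon-\log4.$$

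The proof fixes the share of one worker and makes fresh copies of all the others. Each copy exposes at most $a$ more computations. While some computation remains hidden, verifiability forces each copy to reveal about $\lambda$ symbols of the fixed worker's response. That response has only $b$ symbols to spare.

### A. A Hiding Lemma

For random variables $U,V$, let $h(U\mid V)=-\log\mathbb P(U\mid V)$, evaluated at the outcome. This quantity is nonnegative and satisfies the chain rule exactly. Write $\alpha\lesssim\alpha'$ if $\mathbb P(\alpha>\alpha'+\eta n)\to0$ for every $\eta>0$. We use
$$h(U\mid V,V')\lesssim h(U\mid V),\qquad h(U\mid V)\lesssim\log|\mathrm{range}(U)|.$$
Both follow from Markov's inequality, since $\mathbb E\,q^{h(U|V,V')-h(U|V)}\le1$ and $\mathbb E\,q^{h(U|V)}\le|\mathrm{range}(U)|$. In particular, $h$ is subadditive up to $\lesssim$.

**Lemma 2.** For each $n$, let $\Omega$ determine vectors $x_1,\dots,x_D\in\mathbb F^n$ and views $W_1,\dots,W_D$. Let $\phi$ be a uniform $D$-linear form independent of $\Omega$. Assume one of the following.

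(i) $D=2$, and $W_1$ takes $q^{O(n)}$ values.

(ii) $\Omega=(\Omega_1,\dots,\Omega_D)$ and $\sum_ph(\Omega_p)\lesssim h(\Omega)$. Each $x_p$ is a function of $\Omega_p$. Each $W_p$ is a tuple $(W_{p,1},\dots,W_{p,D})$, with $W_{p,p'}$ a function of $\Omega_{p'}$.

Fix $\eta>0$ and an integer $C$. Let $\mathcal E$ be an event determined by $\Omega$ on which $h(x_p\mid W_p)\ge\eta n$ for all $p$. Then any messages $Q_p(W_p,\phi)\in[C]$ and any guess $\hat y(\Omega,Q_1,\dots,Q_D)\in\mathbb F$ satisfy
$$\mathbb P\big(\mathcal E,\ \hat y=\phi(x_1,\dots,x_D)\big)\le\mathbb P(\mathcal E)/q+o(1).$$
The error term is uniform in $\mathcal E$, the messages and the guess.

*Proof.* Expand the indicator of $\hat y=\phi(x)$ in additive characters, and sum over the $C^D$ values of the messages. The trivial character contributes $\mathbb P(\mathcal E)/q$. It remains to prove $\mathbb E_\phi|\Gamma_\phi|=o(1)$ for
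$$\Gamma_\phi=\mathbb E_\Omega\Big[w(\Omega)\,\chi(\phi(x))\prod_pf_p(W_p,\phi)\Big],$$
where $\chi$ is nontrivial, $|w|\le\mathbf 1_{\mathcal E}$ and $|f_p|\le1$.

*Case (i).* Define a matrix indexed by the values of the two views:
$$L_\phi(u,u')=\frac{\mathbb E_\Omega\big[w\,\chi(\phi(x))\,\mathbf 1\{W_1=u,W_2=u'\}\big]}{\sqrt{\mathbb P(W_1=u)\,\mathbb P(W_2=u')}}.$$
For every even integer $c\ge2$,
$$|\Gamma_\phi|^{2c}\le\|L_\phi\|^{2c}\le\operatorname{tr}(L_\phi L_\phi^*)^c.$$
The trace is a weighted sum over cyclic sequences of $2c$ outcomes of $\Omega$. An outcome in odd position has the same $W_2$ as its successor, and one in even position has the same $W_1$.

The weight of a sequence has two readings. Starting from the first value of $W_1$, it is the probability of the sequence under a forward chain. This chain draws odd outcomes given $W_1$ and even outcomes given $W_2$. From the same starting value, it is also the probability under a backward chain, which draws even outcomes given $W_1$ and odd outcomes given $W_2$.

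Let $x_1^i,x_2^i$ be the vectors of the $i$-th outcome. After averaging over $\phi$, a sequence contributes only if all its outcomes lie in $\mathcal E$ and
$$\sum_{i=1}^{2c}(-1)^i\,x_1^i\otimes x_2^i=0.\tag{4}$$
Its contribution is then at most its weight in absolute value.

For each $i$, equation (4) forces $x_1^i$ into the span of the earlier vectors $x_1^{i'}$, or $x_2^i$ into the span of the later vectors $x_2^{i'}$. Otherwise, take two linear functionals that vanish on these spans but not on $x_1^i$ and $x_2^i$. Their tensor product is nonzero on exactly one term of (4), a contradiction.

One of the two alternatives therefore holds at $c/2$ odd positions. Each span has at most $q^{2c}$ elements. In the forward chain, an odd step lies in $\mathcal E$ and meets the first alternative with conditional probability at most $q^{2c-\eta n}$. The backward chain gives the same bound for the second alternative. Summing over the alternatives, the starting values and the sets of positions gives
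$$\mathbb E_\phi\operatorname{tr}(L_\phi L_\phi^*)^c\le 2\,|\mathrm{range}(W_1)|\,2^c\,q^{(2c-\eta n)c/2}.$$
This tends to zero when $c$ is a large enough constant.

*Case (ii).* Let $\nu$ be the product of the distributions of the $\Omega_p$, and put $\theta=\eta/2^{D+2}$. Outside an event of probability $o(1)$,
$$\mathbb P(\Omega)\le q^{\theta n}\nu(\Omega),\qquad h(x_p\mid W_{p,p})\ge h(x_p\mid W_p)-\eta n/2\quad\text{for all }p.$$
Set $w=0$ on the exceptional event. This changes $\Gamma_\phi$ by $o(1)$. Put $w'=q^{-\theta n}w\,\mathbb P/\nu$, and extend $w'$ and the $f_p$ by zero to the product space. Then $|w'|\le1$ and
$$\Gamma_\phi=q^{\theta n}\,\mathbb E_\nu\Big[w'\chi(\phi(x))\prod_pf_p\Big].$$

Condition on $W_{1,1},\dots,W_{D,D}$. Under $\nu$, the $\Omega_p$ remain independent, and $f_p$ no longer depends on $\Omega_p$. Apply Cauchy–Schwarz once for each $p$, duplicating $\Omega_p$ and removing $f_p$. The $2^D$-th power of the absolute value of the conditional expectation is then at most
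$$\mathbb E\big[\Pi\cdot\chi\big(\phi(x_1-x_1',\dots,x_D-x_D')\big)\big].$$
Here $x_p'$ comes from a conditionally independent copy of $\Omega_p$. The factor $\Pi$ is a product of $2^D$ values of $w'$ or its conjugate, one of which is $w'(\Omega)$. It does not depend on $\phi$.

The average over $\phi$ vanishes unless $x_p=x_p'$ for some $p$. Given $\Omega$ with $w'(\Omega)\ne0$, this has probability at most $Dq^{-\eta n/2}$. By Jensen's inequality,
$$\mathbb E_\phi|\Gamma_\phi|\le q^{\theta n}\big(Dq^{-\eta n/2}\big)^{1/2^D}=o(1).\qquad∎$$

### B. Copies of the Honest Workers

Take a scheme as in Theorem 4 and keep only workers $1,\dots,K$. Let $X$ and $\psi$ be uniform and independent. Partition workers $2,\dots,K$ into sets $S_1,\dots,S_D$ of size $T$.

Draw $Y_1$. Then draw copies $\omega^0,\omega^1,\dots$ of the Master Node's state, independently given $Y_1$. Each copy has the original distribution, and all copies give worker 1 the same share. Let $X^t$ be the data in copy $t$.

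Fix $t$ and $j$, and put $\Omega=(\omega^0,\dots,\omega^t)$. We will apply Lemma 2 with $x_p=X^t_{j,p}$ and $\phi=\psi_j$, after fixing the other forms. A view will consist of the shares of a set of workers in all these copies. Its message will consist of their responses.

For $D=2$, condition (i) holds. For separable schemes, put $\Omega_p=(\omega^0_p,\dots,\omega^t_p)$. Every $\omega_p^u$ determines $Y_{1,p}$, so
$$h(\Omega_p)\lesssim\sum_{u=0}^th(\omega^u_p)-t\,h(Y_{1,p}),\qquad h(\Omega)=\sum_{u=0}^th(\omega^u)-t\,h(Y_1).$$
The key is short, so $\sum_ph(\omega_p^u)\lesssim h(\omega^u)$. Also $h(Y_1)\lesssim\sum_ph(Y_{1,p})$. Summing the first inequality over $p$ now gives condition (ii).

Call computation $j$ *hidden at time $t$* if some cyclic shift $c$ of $[D]$ satisfies
$$h\big(X^t_{j,p+c}\mid Y^0_{S_p},\dots,Y^t_{S_p}\big)\ge\eta n\quad\text{for all }p\in[D].$$

**Proposition 1.** For each fixed $t\ge0$ and small enough $\eta>0$, with probability $1-o(1)$ all but at most $ta$ computations are hidden at time $t$.

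*Proof.* *Worker 1 and one set determine the data.* Consider a single copy, a set $S=S_p$ and a block $X_{j,p'}$. Assign the view $(Y_1,Y_S)$ to argument $p'$, and assign the other sets to the other arguments. By $T$-security, each of those sets has $h=n$ for its argument.

The decoder always recovers $y_j$ from $\omega$ and the responses. For any $\eta'>0$, Lemma 2 therefore gives $\mathbb P(\mathcal E)\le\mathbb P(\mathcal E)/q+o(1)$ for the event $\mathcal E=\{h(X_{j,p'}\mid Y_1,Y_S)\ge\eta'n\}$. Hence $\mathbb P(\mathcal E)=o(1)$. Summing over the blocks gives $h(X\mid Y_1,Y_S)\lesssim0$.

*One set knows little about $Y_1$.* By security and the previous step,
$$D\ell n=h(X\mid Y_S)\le h(Y_1\mid Y_S)+h(X\mid Y_1,Y_S)\lesssim h(Y_1\mid Y_S).$$
Since $h(Y_1)\lesssim(D\ell+a)n$, we obtain
$$h(Y_S)-h(Y_S\mid Y_1)=h(Y_1)-h(Y_1\mid Y_S)\lesssim an.\tag{5}$$

*The leakage adds up.* Let $V=(Y_S^0,\dots,Y_S^{t-1})$. The chain rule gives
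$$h(X^t\mid Y_S^t)-h(X^t\mid V,Y_S^t)=h(V\mid Y_S^t)-h(V\mid X^t,Y_S^t).$$
On the right, the first term is $\lesssim\sum_{u<t}h(Y_S^u)$. The second term is $\gtrsim h(V\mid X^t,Y_S^t,Y_1)=\sum_{u<t}h(Y_S^u\mid Y_1)$. By (5),
$$h(X^t\mid V,Y_S^t)\gtrsim(D\ell-ta)n.\tag{6}$$

*Counting.* Call a block $X^t_{j,p'}$ *exposed to $S$* if $h(X^t_{j,p'}\mid V,Y_S^t)<\eta n$. If $E$ blocks are exposed, then the left side of (6) is $\lesssim(D\ell-(1-\eta)E)n$. Choose $\eta$ with $(1-\eta)(\lfloor ta\rfloor+1)>ta$. Then $E\le ta$ with probability $1-o(1)$.

So there are at most $Dta$ pairs of a set and a block exposed to it. A computation that is not hidden needs one such pair for each of the $D$ shifts, and these pairs are distinct. Hence at most $ta$ computations are not hidden. ∎

### C. Proof of Theorem 4

Put $\mu=\ell/a$ and $r=\lfloor\sqrt b\rfloor+1$, so that $r\le\ell$. Let $\mathcal J$ be an independent uniform $r$-subset of $[\ell]$.

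Let $y^t$ be the correct results in copy $t$, and let $M^t$ be the honest responses of workers $2,\dots,K$ in that copy. The honest response $M_1$ is the same in every copy. Put $B=(y_j^0)_{j\notin\mathcal J}$. An observer starts with $(\mathcal J,Y_1)$ and learns, in order,
$$(\omega^0,M^0),\quad B,\quad(\omega^1,M^1),\quad\dots,\quad(\omega^{\lceil\mu\rceil-1},M^{\lceil\mu\rceil-1}).$$
We bound the information that each step gives about $M_1$.

*Information from $B$.* Apply Lemma 2 to copy 0 with views $Y_{S_1},\dots,Y_{S_D}$. By security, $\mathcal E$ can be the certain event. So $y_j^0$ can be guessed from $\omega^0$, $M^0$ and the other forms with probability at most $1/q+o(1)$. Its conditional entropy is therefore at least $1-o(1)$.

By correctness, $B$ is determined by $(\mathcal J,\omega^0,M^0,M_1)$. The chain rule gives
$$I(M_1;B\mid\mathcal J,\omega^0,M^0)=H(B\mid\mathcal J,\omega^0,M^0)\ge\ell-r-o(1).\tag{7}$$

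*Information from copy $t$.* Let $O$ be the observer's knowledge just before copy $t$, and let $O'=(O,\omega^t,M^t)$. Using fresh randomness, sample a forged response $\tilde M$ in one of two ways:

1. from the conditional distribution of $M_1$ given $O'$;
2. from the conditional distribution of $M_1$ given $O$.

The Kullback–Leibler divergence of the first experiment from the second, taken over all variables including $\tilde M$, equals $I(M_1;O'\mid O)$. Let $\tilde y$ be the decoder's output on $(\omega^t,\tilde M,M^t)$. Let $\mathcal F$ be the event $\tilde y\notin\{y^t,\bot\}$.

Given $(Y_1,\psi)$, the variable $O$ is independent of $\omega^t$. So worker 1 can carry out the second experiment by simulating the earlier copies. By verifiability, $\mathcal F$ has probability at most $\epsilon$ in that experiment.

In the first experiment, $(O',\tilde M)$ has the same distribution as $(O',M_1)$. Hence $\tilde y\ne\bot$. By Proposition 1, the set $\mathcal J$ contains a computation hidden at time $t$ with probability at least $1-(t/\mu)^r-o(1)$.

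Partition this event according to the first hidden $j\in\mathcal J$ and its first valid shift. Fix $\mathcal J$, the forms other than $\psi_j$, and the sampling randomness. Since $j\in\mathcal J$, the tuple $B$ is now a function of $\omega^0$. Thus $\tilde y_j$ is a function of $\Omega$ and of the responses of $S_1,\dots,S_D$. Lemma 2 applies to each part of the partition. It shows that, in the first experiment, $\mathcal F$ has probability at least
$$p_t=(1-1/q)\big(1-(t/\mu)^r\big)-o(1).$$

If an event has probabilities $p$ and $p'$ under two distributions, their divergence is at least $p\log(1/p')-\log2$. Therefore
$$I(M_1;O'\mid O)\ge p_t\log(1/\epsilon)-\log2.\tag{8}$$

*Summing.* The total information is at most $H(M_1)\le\ell+b$. Also,
$$\sum_{t=0}^{\lceil\mu\rceil-1}\big(1-(t/\mu)^r\big)\ge\int_0^\mu\big(1-(x/\mu)^r\big)\,dx=\frac{\mu r}{r+1}.$$
Add (7) and all instances of (8), and let $n\to\infty$. This gives
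$$b+r\ge\frac{\mu r}{r+1}\Big(1-\frac1q\Big)\log\frac1\epsilon-(\mu+1)\log2.$$
Multiply by $1+1/r$, which is at most $2$, and use $\log2\le1$. We obtain
$$\mu\lambda\le(b+r)(1+1/r)+2\le b+2\sqrt b+4\le(\sqrt b+2)^2.\qquad∎$$

**Corollary 1 (Square-root law).** Fix $D$, $T$ and an integer $e\ge1$. Let $\ell\to\infty$ with $\log_q\ell\to0$, and put $\epsilon=(4\ell/q)^e$. Among the schemes covered by Theorem 4, the following hold.

- If $b\to\infty$ and $b=o(\ell)$, the optimal upload overhead is $a=(1+o(1))\,e\ell/b$.
- The optimal value of $\max\{a,b\}$ is $(1+o(1))\sqrt{e\ell}$.

*Proof.* Here $\lambda\to e$, so Theorem 4 gives both lower bounds. Theorem 1 attains them with $\sigma=1$ and $k=\lfloor b\rfloor-e+1$, taking $b=\lceil\sqrt{e\ell}\rceil$ for the second. Its error is at most $(4\ell/q)^e$ once $b\le\ell$ and $q\ge2\ell$. ∎

**Remark 2.** Theorem 4 also applies to vector outputs if one of the scalar schemes that it covers is run on each output coordinate, as in Scheme 4A. Scheme C with $k=\ell$ has $a$ independent of $\ell$, and $b<1$ for large $m$. For large $\ell$, $m$ and $q$, no such coordinatewise scheme can match its overheads and error probability.

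## V. Numerical Results

Table I lists the overheads for $\ell$ bilinear forms with error probability $O(\ell/q)$, in the limit of large $q$. Scheme A uses $e=1$ and $k=\sqrt\ell$. The last column is the lower bound from Theorem 4, rounded down.

**Table I.** Overheads per worker for bilinear forms.

| $\ell$ | Method of Scheme 4A, $(a,b)$ | Scheme A, $(a,b)$ | Lower bound on $\max\{a,b\}$ |
|---|---|---|---|
| $10^2$ | $(200,\ 100)$ | $(10,\ 10)$ | $5.3$ |
| $10^4$ | $(2\cdot10^4,\ 10^4)$ | $(100,\ 100)$ | $81$ |
| $10^6$ | $(2\cdot10^6,\ 10^6)$ | $(1000,\ 1000)$ | $938$ |

For long outputs, take one quadratic map with $T=1$, $d=3$ and $m=2^{28}$. Scheme C adds at most $6.25\%$ to the download, compared with $100\%$ for Scheme 4A. Its upload is four times that of the baseline.

Two-server private information retrieval is the case $D=T=\ell=s=1$ and $d=2$. Scheme C then triples the upload, and its download rate tends to $1/2$ as the file length $m$ grows. Its error probability is $O(\sqrt m/q)$. The information-theoretic schemes in [6] double the upload and have rate $1/4$.

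## VI. Conclusion

We studied one-round verification of several private computations with $DT+1$ workers. Over large fields, overheads of order $\sqrt\ell$ suffice for all polynomials. In our model, the tradeoff $ab\sim e\ell$ is optimal for scalar bilinear forms with long inputs, and for multilinear forms among separable schemes. For long outputs, nonlinear proofs make the download overhead vanish and also allow the cheaters to be identified.

Three questions remain open. The first is whether the converse holds without separability when $D\ge3$. The second is whether both overheads can vanish for a single computation with a long output. The third is how much additional computation these savings require.
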